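# A Short Proof and a Non-Vacuous Form of the Co-Selection Theorem for Unsupervised Rare Category Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised rare category analysis looks for a small, compact class in unlabeled data, together with the features in which it is compact. He and Carbonell cast this task as an optimization problem and gave five conditions under which its solution is correct with high probability. We prove their theorem in a few lines, using only the variance of a binomial count. The proof shows that the five conditions cannot hold together, so the theorem is vacuously true. The same estimate also leads to a non-vacuous version. Keeping their assumptions of compactness, boundedness and overlap, we obtain the same conclusion when the separation condition is imposed only on the support of the data, under an explicit bound on the sample size. An example shows that these conditions can be met.

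## 1 Introduction

A rare category is a small group of mutually similar examples hidden in a much larger data set. The similarity often involves only some of the features. For instance, parts damaged by one faulty machine may agree in two measurements and differ in all the others. He and Carbonell [1] proposed to select the examples and the features together, by minimizing the pairwise squared distances in the selected group. Their main theorem says that, under five conditions, a minimizer is likely to use the right features and to select only examples in a ball $B$ that contains the rare class.

Our starting point is an upper bound on the average squared distance from a point to its nearest neighbors. Any subpopulation as frequent as the rare class supplies almost enough candidate neighbors, and the expected shortfall is controlled by a binomial variance. We draw two consequences.

**Short Proof.** Applied to the rare class at a boundary point of $B$, the bound shows that the five conditions are incompatible. This proves the theorem for all values of its parameters, with no tail inequality, no union bound and no comparison of solutions.

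**Non-Vacuous Guarantee.** We then keep the first three conditions, require the separation condition only where data can occur, and prove the same conclusion under an explicit sample bound. These conditions can be met. They allow the classes to overlap inside $B$, although they force a gap between $B$ and the rest of the support.

Section 2 covers earlier work. Section 3 recalls the framework and its theorem, and Section 4 states the non-vacuous version. Two examples follow in Section 5. Section 6 compares the proofs, and Section 7 concludes. The proofs themselves are in the appendix.

## 2 Related Work

Three lines of work bear on our arguments.

**Rare Category Analysis.** The closest work is [1], which also has a journal version [2]; the area is the subject of the monograph [3]. The proof in [1] applies Hoeffding's inequality twice, takes a union bound over examples and subspaces, and then improves each incorrect solution by a case analysis. We know of no other proof, although we have not been able to consult the full texts of [2] and [3]. Our proof of the original theorem uses none of these steps. Our proof of the non-vacuous version borrows its outline from [1].

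**Distance to a Measure.** The average squared distance to the $m$ nearest neighbors is the square of the empirical distance to a measure of Chazal, Cohen-Steiner and Mérigot [4]. Chazal, Massart and Michel [5] bound its deviations and obtain an expected error of order $m^{-1/2}$. Gu, Akoglu and Rinaldo [6] control it at all sample points by conditioning on one point at a time, as we also do. Our Lemma A.1 is an elementary one-sided bound of the kind found in [5], with an explicit constant.

**Conditional Value-at-Risk.** Inequality (4.1) below, which bounds a sum of order statistics by a sum of independent terms, is the easy half of the variational formula of Rockafellar and Uryasev [7]. Brown [8] used that formula to prove deviation bounds. We apply the idea to neighbor distances and prove the inequality that we need.

## 3 Optimization Framework

This section recalls the setting and the theorem of [1].

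### 3.1 Notation

The examples $x_1,\dots,x_n\in\mathbb R^d$ are drawn independently from the density $f=(1-p)f_{\rm maj}+pf_{\rm min}$. Thus each belongs to the minority class with probability $p\in(0,1)$. The number $m=np$ is a positive integer.

The letter $S$ ranges over the $C=\binom d{d_r}$ subspaces spanned by $d_r$ of the features, and $S_{\min}$ is the relevant one. A superscript $(S)$ denotes the projection of a point or a density on $S$. The *support in $S$* is the set where $f^{(S)}>0$. For a fixed $z\in S$, put

$$
\psi^S(z)=\min_{|I|=m}\frac1m\sum_{k\in I}\|z-x_k^{(S)}\|^2,
\qquad
\phi^S(z)=E\,\psi^S(z),
$$

where $I\subseteq\{1,\dots,n\}$. We write $v_+=\max(v,0)$. Logarithms are natural, and $0<\delta<1$.

### 3.2 Objective Function

Vectors $a\in\{0,1\}^n$ and $b\in\{0,1\}^d$ mark the selected examples and features.

**Problem 1**

$$
\min_{a,b}\ F(a,b)=\frac1m\sum_{i,k=1}^n a_ia_k\sum_{j=1}^d b_j(x_{ij}-x_{kj})^2
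\quad\text{s.t.}\quad \sum_i a_i=m,\quad \sum_j b_j=d_r.
$$

Let $B\subset S_{\min}$ be a closed ball of radius $r>0$ and volume $V_B$. A point $z\in S$ is *outlying* if $S\ne S_{\min}$, or if $S=S_{\min}$ and $z\notin B$. A feasible pair $(a,b)$ is *correct* if the selected features span $S_{\min}$ and all the selected examples project into $B$.

### 3.3 Justification

**Theorem 3.1 (He and Carbonell [1]).** *Assume the following.*

1. *The minority class, projected on $S_{\min}$, is supported in $B$.*
2. *The support in every $S$ has diameter at most $\alpha<\infty$.*
3. *$(1-p)f_{\rm maj}^{(S_{\min})}\ge f_0>0$ on $B$.*
4. *For some $\beta>0$, we have $\phi^S(z)>4r^2+\beta$ for every $S$ and every outlying $z\in S$.*
5. *The sample size satisfies*

$$
n\ge\max\left\{\frac{1}{2(V_Bf_0)^2}\log\frac2\delta,\ \ \frac{\alpha^8}{4p^2\beta^4}\log\frac{2C}\delta\right\}.
$$

*Then, with probability at least $1-\delta$, every solution of Problem 1 is correct.*

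**Proof.** Given in the appendix.

Put $M=m\beta^2/\alpha^4$. The second bound in Condition 5 is equivalent to $M^2\ge\frac n4\log\frac{2C}\delta$. In particular, it implies

$$
M>\tfrac14. \tag{3.1}
$$

We will show that Conditions 1–4 imply $M\le\frac14$. The reason is that Condition 4 covers points arbitrarily close to $B$, and such points have the whole minority class nearby.

Some formulas are corrupted in our copy of [1]. We take the normalization of $\alpha$ and the first bound in Condition 5 from its appendix. The second bound is restored from memory and has not been checked against a clean copy. The proof does not depend on its exact form, since it uses only (3.1). Indeed, [1] applies Hoeffding's inequality to an average of $m$ terms in $[0,\alpha^2]$ at deviation $\beta$, which gives the bound $e^{-2M}$. Any sample size that brings this down to $\delta/2$ has $M>\frac12\log2>\frac14$.

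## 4 Separation on the Support

Condition 4 is meant to rule out data points outside $B$, so it is natural to impose it only where data can occur.

**Theorem 4.1.** *Assume Conditions 1–3 and the following.*

4′. *For some $\beta>0$, we have $\phi^S(z)>4r^2+\beta$ for every $S$ and every outlying $z$ in the support in $S$.*

5′. *The sample size satisfies*

$$
n\ge\max\left\{\frac{1}{2(V_Bf_0)^2}\log\frac2\delta,\ \ \frac{3\alpha^4}{p\beta^2}\log\frac{6nC}\delta\right\}.
$$

*Then, with probability at least $1-\delta$, every solution of Problem 1 is correct. If $p\le1/200$ or $p\beta^2\le\alpha^4/200$, Condition 5 may be used in place of Condition 5′.*

**Proof.** Given in the appendix.

Up to the logarithm, the second sample bound is now of order $\alpha^4/(p\beta^2)$, instead of the square of this quantity. The conditions do require a gap around $B$. If outlying points of the support in $S_{\min}$ accumulated at $B$, the contradiction behind Theorem 3.1 would arise again.

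The proof uses the following lower bound on $\psi^S$. Write $\Delta_k=\|z-x_k^{(S)}\|^2$. For every real $t$,

$$
m\,\psi^S(z)\ \ge\ mt-\sum_{k=1}^n(t-\Delta_k)_+. \tag{4.1}
$$

To see this, sum $\Delta_k\ge t-(t-\Delta_k)_+$ over the $m$ nearest neighbors of $z$, and then subtract the remaining nonnegative terms.

## 5 Examples

**The conditions of Theorem 4.1 can be met.** Fix a rational $p\in(0,1)$. Let $d=2$, $d_r=1$, $r=p/10$ and $B=[-r,r]$. The first feature is uniform on $B$ for the minority class. For the majority class, it is an equal mixture of the uniform distributions on $B$ and $[1,2]$. The second feature is independent and uniform on $[0,1]$. Conditions 1–3 hold with $\alpha=2+r$ and $V_Bf_0=(1-p)/2$.

Within distance $p/2$ of any outlying support point $z$, the projected density is at most $1$. Taking expectations in (4.1) with $t=p^2/4$ gives

$$
\phi^S(z)\ge\frac{p^2}4-\frac1p\int_{-p/2}^{p/2}\Big(\frac{p^2}4-y^2\Big)dy=\frac{p^2}{12}.
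$$

Hence Condition 4′ holds with $\beta=p^2/25$ for every admissible $n$, and Condition 5′ holds once $n$ is large.

**Under Condition 4′, Condition 5 does not suffice for all parameters.** Take $n=5$, $p=1/5$, $\delta=0.95$ and $d_r=d$. Place balls of radius $r$ at the $d+1$ vertices of a regular simplex with unit edges, and let $B$ be one of them. Spread minority mass $0.2$ and majority mass $0.3$ uniformly on $B$, and spread the remaining mass $0.5$ uniformly on the other balls.

Here $\alpha=1+2r$, and $\phi\ge(1-2r)^2(1-\frac1{2d})^5$ on the other balls. For small $r$ and large $d$, Condition 4′ therefore holds with $\beta=0.99\alpha^2$. The two bounds in Condition 5 are below $4.2$ and $4.9$, so that condition holds too. But $m=1$, so each single example solves Problem 1. All the solutions are correct only with probability $2^{-5}<1-\delta$. Thus some restriction is needed in the last sentence of Theorem 4.1.

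## 6 Discussion

### 6.1 The Original Theorem

Our proof of Theorem 3.1 evaluates one expectation at one point. It is this short because the conditions are inconsistent, so it says nothing about how well Problem 1 performs. That information comes from Theorem 4.1.

### 6.2 The Non-Vacuous Theorem

The proof of Theorem 4.1 is comparable in length to the argument in [1], and differs from it in two places.

First, [1] treats $\psi^S$, after conditioning, as an average of independent terms. Hoeffding's inequality then controls the deviation from a conditional mean, whereas Condition 4 concerns the unconditional mean. Inequality (4.1) avoids this difficulty, because its terms are independent to begin with.

Second, [1] treats a wrong subspace and a single outlying example separately, and leaves several outlying examples to the reader. We cover all three situations with one comparison.

## 7 Conclusion

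The co-selection theorem of He and Carbonell follows from the variance of a binomial count, which shows that its five conditions are incompatible. When separation is required only on the support and the sample size satisfies Condition 5′, the conditions can be met and the conclusion still holds. A natural next step is a guarantee for data with no gap around $B$.

## Appendix

**Lemma A.1.** *Assume Condition 2, and let $z$ be in the support in $S$. Let $A$ be an event of probability $p$ determined by a random example $x$ and its class label. Then*

$$
\phi^S(z)\le E\big[\|z-x^{(S)}\|^2\mid A\big]+\frac{\alpha^2}{2\sqrt m}.
$$

**Proof.** Let $N$ be the number of examples for which $A$ occurs. Select $\min(N,m)$ of them, together with any $(m-N)_+$ others. This gives

$$
m\,\psi^S(z)\le\sum_{k:\ A\text{ occurs for }x_k}\|z-x_k^{(S)}\|^2+\alpha^2(m-N)_+.
$$

The sum has expectation $m\,E[\|z-x^{(S)}\|^2\mid A]$. Since $N$ has mean $m$ and variance at most $m$, we have $E(m-N)_+=\frac12E|N-m|\le\frac12\sqrt m$. ∎

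**Proof of Theorem 3.1.** Let $z$ be a boundary point of $B$. It is in the support in $S_{\min}$ by Condition 3. Apply Lemma A.1 with $A$ the event of belonging to the minority class. By Condition 1,

$$
\phi^{S_{\min}}(z)\le4r^2+\frac{\alpha^2}{2\sqrt m}.
$$

Move $z$ radially out of $B$ by $\eta>0$. Each squared distance to an example, and hence $\phi^{S_{\min}}$, grows by at most $2\alpha\eta+\eta^2$. Condition 4 applies at the new point, and letting $\eta\to0$ gives $\beta\le\alpha^2/(2\sqrt m)$. Thus $M\le\frac14$, contrary to (3.1). The five conditions never hold together, and the theorem follows. ∎

**Proof of Theorem 4.1.** As in [1], the plan is to improve every incorrect pair by using examples from $B$. We show that each of the following events fails with probability at most $\delta/2$, and that together they make such an improvement possible.

- (E1) At least $m$ examples project into $B$.
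- (E2) $\psi^S(x_i^{(S)})>4r^2$ for all $i$ and $S$ such that $x_i^{(S)}$ is outlying.

We use two standard bounds for a sum $W$ of at most $n$ independent variables with values in $[0,1]$. The first is Hoeffding's inequality [9]: $\Pr[W\le EW-n\gamma]\le e^{-2n\gamma^2}$ for $\gamma>0$. The second is Chernoff's bound:

$$
\Pr[W\ge\tau]\le e^{-u^2/(2\tau)}\qquad\text{if }0<u<\tau\text{ and }EW\le\tau-u. \tag{A.1}
$$

For (A.1), use $E\,q^W\le e^{(q-1)EW}$ with $q=\tau/(\tau-u)$. Markov's inequality then gives the bound $\exp(u+\tau\log(1-u/\tau))\le e^{-u^2/(2\tau)}$.

*Event (E1).* By Conditions 1 and 3, an example projects into $B$ with probability at least $p+V_Bf_0$. By Hoeffding's inequality, (E1) fails with probability at most $e^{-2n(V_Bf_0)^2}\le\delta/2$.

*Event (E2).* Choose units so that $\alpha=1$, and put $\Lambda=\log(2nC/\delta)$. Fix $i$ and $S$, and condition on $x_i^{(S)}=z$, an outlying support point. Let $\Delta$ be the squared distance in $S$ from $z$ to a fresh example. Its distribution is continuous, so there is $t\in[0,1]$ with $\Pr[\Delta\le t]=p$. Set

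$$
W=\sum_{k\ne i}(t-\Delta_k)_+,\qquad \tau=m(t-4r^2)-1,\qquad u=m\beta-\tfrac12\sqrt m-1.
$$

By (4.1), $\psi^S(z)\le4r^2$ implies $W\ge\tau$. By Lemma A.1 with $A=\{\Delta\le t\}$ and Condition 4′,

$$
EW\le m\big(t-E[\Delta\mid A]\big)<m(t-4r^2-\beta)+\tfrac12\sqrt m=\tau-u.
$$

Condition 5′ gives $M\ge3(1+\Lambda)\ge(1+\sqrt{2\Lambda})^2>4$. Also $\beta<\phi^S(z)\le1$, so $m\ge M>4$. Therefore

$$
u\ge\sqrt m\,(\sqrt M-1)\ge\sqrt{2m\Lambda}.
$$

Since $EW\ge0$, we have $0<u<\tau\le m$, and (A.1) gives $\Pr[W\ge\tau]\le e^{-\Lambda}=\delta/(2nC)$. Integrating over $z$ and summing over the $nC$ pairs $(i,S)$ shows that (E2) fails with probability at most $\delta/2$.

*The improvement.* Assume (E1) and (E2), and now choose coordinates in which $B$ is the unit ball about the origin. For nonempty sets $P,Q$ of projected examples, let $\rho(P,Q)$ be the mean of $\|y-y'\|^2$ over $P\times Q$. If $\bar P,\bar Q$ are their centroids, then

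$$
\rho(P,Q)=\frac1{|P|}\sum_{y\in P}\|y\|^2+\frac1{|Q|}\sum_{y'\in Q}\|y'\|^2-2\langle\bar P,\bar Q\rangle. \tag{A.2}
$$

In particular, $2\rho(P,Q)-\rho(P,P)=\rho(Q,Q)+2\|\bar P-\bar Q\|^2\ge0$.

Consider an incorrect pair, with subspace $S$. Split its examples into the outlying ones, $J\ne\emptyset$, and the rest, $G$. By (E1), there is a set $K$ of $|J|$ examples in $B$, disjoint from $G$. We compare $G\cup J$ in $S$ with $G\cup K$ in $S_{\min}$.

Put $\theta=|J|/m$ and $\lambda=1-\theta$. If $G$ is nonempty, then $S=S_{\min}$. If $G$ is empty, then $\lambda=0$ and the terms with a factor $\lambda$ are omitted below. The two objective values are $m[\lambda^2\rho(G,G)+\theta h(P)]$ for $P=J$ and $P=K$, where

$$
h(P)=2\lambda\rho(P,G)+\theta\rho(P,P).
$$

Since $G\cup J$ has $m$ members, (E2) gives $\rho(J,G\cup J)>4$. Hence

$$
(1+\theta)h(J)=2\rho(J,G\cup J)+\lambda\theta\big(2\rho(J,G)-\rho(J,J)\big)>8.
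$$

On the other hand, $K$ and $G$ lie in the unit ball. With $s=1+\|\bar K\|\le2$, (A.2) gives $\rho(K,G)\le2s$ and $\rho(K,K)\le2s(2-s)$. Hence

$$
h(K)\le2s(2-\theta s)\le\frac{8s}{2+\theta s}\le\frac8{1+\theta}<h(J).
$$

So no incorrect pair solves Problem 1.

*Using Condition 5.* Suppose that Condition 5 holds and $p\beta^2\le\alpha^4/200$. Put $L=\log(2C/\delta)\ge\log2$ and $w=\sqrt{n/L}$. Then $w\ge\alpha^4/(2p\beta^2)\ge100$ and $M\ge wL/2$. Using $\log(3L)\le3L/e$, we obtain

$$
3\log\frac{6nC}\delta=3\big(L+\log(3L)+2\log w\big)\le(7+9\log w)L\le\frac{wL}2\le M,
$$

so Condition 5′ holds.

Finally, suppose that $p\le1/200$. If there is an outlying support point, Condition 4′ forces $\beta<\alpha^2$, and the preceding case applies. If there is none, every feasible pair is almost surely correct. ∎
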